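\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Two-Peak Distributions of the Order Parameters\\
of the $\pm J$ Ising Model:\\
Almost All of the Nishimori Line on $\Z^d$,\\
and an Open Region on $\Z^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nearest-neighbour $\pm J$ Ising model on a cube in
dimension $d\ge2$, with free or periodic boundaries and no perturbing
field. We prove that on the Nishimori line the distributions of the
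magnetization and of the replica overlap converge to
$\frac12(\delta_M+\delta_{-M})$ wherever the spontaneous magnetization
$M$ is continuous, hence at all but countably many points. At such
points with $M>0$, the weight away from the peaks is exponentially
small in the surface area. In two dimensions, with periodic boundaries,
both distributions converge to two distinct delta functions throughout
an open region of the phase diagram. This region contains every point
of the line below the multicritical temperature.
\end{abstract}

\section*{Introduction}

In mean-field theory, the ferromagnetic phase of a spin glass has a
replica-symmetric part and a mixed part, in which replica symmetry is
broken. Very little is known rigorously about this division in finite
dimensions. The main constraint is due to Nishimori and Sherrington
\cite{NS}. They showed that the overlap and the magnetization have the
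same distribution on the Nishimori line. Taking the magnetization to be
concentrated on two values, they concluded that replica symmetry holds
on the line, and argued that it survives an infinitesimal step away.

Their premise needs proof. It excludes coexisting states of different
magnetization, and also macroscopic domain walls. Nishimori has since
questioned it for correlated disorder \cite{N24}. For ferromagnets, such
concentration with a surface-order bound is a deep result
\cite{Pis,Bod,GKPPS}, which rests on correlation inequalities that fail
under frustration. On the Nishimori line, long-range order is known at
low temperature \cite{AMMSS}. General theorems on overlap concentration
add a perturbing field, or side information \cite{Mon,BP}. Itoi and
Sakamoto \cite{IS} treat the overlap in a random field and the bond
overlap in zero field. The closest result known to us is that of
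El Alaoui \cite{EA}. He obtains concentration of block overlaps on
$\Z^d$ after adding weak long-range couplings, under an unproved
regularity assumption on the free energy.

We prove the premise for the unmodified model on $\Z^d$, $d\ge2$, at
every point of the line where the spontaneous magnetization is
continuous. For $d=2$ we also prove that the ordered part of the line
lies in the interior of a replica-symmetric ferromagnetic region. The
main new argument uses entropy in place of correlation inequalities. The
gauge symmetry implies that the pattern of block signs carries little
entropy, even after conditioning on a rare event. A domain wall can
therefore be located, scale by scale, at small cost in probability. Once
located, it is too improbable to exist.

\section*{Gauge theory of the model}

Let $\Lambda_L(x)$ be the set of sites of $\Z^d$ within distance $L$ of
$x$ in the maximum norm. Put $\Lambda_L=\Lambda_L(0)$ and
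$N=|\Lambda_L|$. The spins $S_i=\pm1$ have the Gibbs weight
\[
 \exp\Big(K\sum_{\langle ij\rangle}\tau_{ij}S_iS_j\Big),
\]
with a sum over nearest neighbours. The bonds $\tau_{ij}=\pm1$ are
independent, with probabilities proportional to $e^{K_p\tau_{ij}}$. We
call their law $\nu_{K_p}$. Angular brackets denote thermal averages,
$\Prob$ and $\E$ refer to all the randomness, and $\av$ is an arithmetic
mean. The Nishimori line is $K=K_p$ \cite{N81}. We work on it unless
stated otherwise.

We use the gauge theory in its Bayesian form \cite{Iba}. Let $\theta_i$
be independent fair signs and put $Y_{ij}=\tau_{ij}\theta_i\theta_j$. On
any finite graph, the law of $\theta$ given $Y$ is the Gibbs measure with
bonds $Y$. Let $\theta'$ be a second sample from it, and set
\[
 S_i=\theta_i\theta'_i,\qquad
 \tau'_{ij}=Y_{ij}\theta'_i\theta'_j=\tau_{ij}S_iS_j .
\]
Then $S$ is a Gibbs sample for the bonds $\tau$. Exchanging $\theta$ and
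$\theta'$ shows that
\begin{equation}\label{gauge}
 \text{$\tau$ and $\tau'$ both have law $\nu_K$.}
\end{equation}
By gauge invariance, each of $\theta,\theta'$ is uniform and independent
of $(\tau,S)$.

\emph{Heating} from $K$ to $K_0<K$ means multiplying the bonds by
independent signs of mean $\tanh K_0/\tanh K$. This turns $(\tau,Y)$
into a pair $(\tilde\tau,\tilde Y)$ for the model at $K_0$. Tildes
always refer to $K_0$.

For finite $W\subset\Z^d$, let $m_y^W(\tau)$ be the magnetization at $y$
with plus spins outside $W$. Then
$\theta_ym^W_y=\E[\theta_y|\F_W]$, where $\F_W$ is generated by $Y$ and
by $\theta$ outside $W$. As $W\uparrow\Z^d$, this reverse martingale
converges in $L^2$ to $\theta_ym_y=\E[\theta_y|\F]$, where
$\F=\bigcap_W\F_W$. The field $m_y$ is a translation-covariant function
of independent bonds, so it is mixing. The spontaneous magnetization is
\[
 M(K)=\E m_y=\E m_y^2 .
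\]
Conditioning on $\F_W$ and on the heating signs gives
$\E[m_y\tilde m_y]=M(K_0)$. Hence
$\E(m_y-\tilde m_y)^2=M(K)-M(K_0)$, and $M$ is nondecreasing. We call
$K_c=\inf\{K:M(K)>0\}$ the multicritical point. It lies in $(0,\infty)$
by the usual high-temperature and Peierls arguments. We call $K$
\emph{regular} if $M$ is continuous at $K$.

Put $\delta_k=\|m_0^{\Lambda_k}-m_0\|_2$, so that $\delta_k\to0$. If
$\Lambda_k(y)\subset W$ and $|y-y'|>k$, then
\begin{equation}\label{cluster}
 \|m_y^W-m_y\|_2\le\delta_k,\qquad
 \|\Cov(\theta_y,\theta_{y'}|\F_W)\|_2\le\delta_k .
\end{equation}
For the second bound, condition first on $\F_{\Lambda_k(y)}$. It also
holds with $\F$ in place of $\F_W$.

Let $C^W_{yy'}(\tau)=\langle S_yS_{y'}\rangle$ be the correlation in $W$
with free boundaries. Then $\theta_y\theta_{y'}C^W_{yy'}$ is the
conditional expectation of $\theta_y\theta_{y'}$ given the bonds $Y$ in
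$W$. In particular $\E C^W_{yy'}=\E(C^W_{yy'})^2$, and this increases
with $W$. By (\ref{cluster}), mixing and Pythagoras' theorem,
\begin{equation}\label{defect}
 \Delta^W(y,y'):=\E(C^W_{yy'}-m_ym_{y'})^2
 =M^2-\E C^W_{yy'}+o(1)
\end{equation}
as $|y-y'|\to\infty$, uniformly in $W$.

\section*{Distribution of the order parameters}

\subsection*{Definitions and the main results}

Let $P_m$ be the law of $N^{-1}\sum_iS_i$ on $\Lambda_L$. Let $P_q$ be
the law of $N^{-1}\sum_iS_iS'_i$ for two replicas with the same bonds
and the same $K$. Both laws are averaged over the bonds, and both are
symmetric. On the line, the relation $S=\theta\theta'$ gives the identity
$P_m=P_q$ of \cite{NS}.

\begin{theorem}\label{line}
Let $d\ge2$, with free or periodic boundaries, and let $K=K_p>K_c$ be
regular. For every $\eps>0$ there is $c>0$ such that, for large $L$,
\begin{equation}\label{main}
 P_m\big(\,\big||x|-M(K)\big|>\eps\big)
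 =P_q\big(\,\big||x|-M(K)\big|>\eps\big)\le e^{-cL^{d-1}} .
\end{equation}
At any point of the line with $M(K)=0$, both laws converge to the point
mass at zero.
\end{theorem}

\begin{theorem}\label{region}
Let $d=2$, with periodic boundaries. There are an open set $U$ in the
$(K,K_p)$ plane, containing $\{K=K_p>K_c\}$, and continuous functions
$m,q>0$ on $U$, such that at every point of $U$
\[
 P_m\to\tfrac12(\delta_m+\delta_{-m}),\qquad
 P_q\to\tfrac12(\delta_q+\delta_{-q})
\]
weakly as $L\to\infty$. Moreover, every $K>K_c$ is regular.
\end{theorem}

Thus in two dimensions no mixed, spin glass or paramagnetic phase can
approach the line at any $K>K_c$.

The exponent $d-1$ in (\ref{main}) is optimal for $\eps<M$. Indeed,
reversing an initial segment of spins in lexicographic order changes the
energy by $O(L^{d-1})$, and one of the $N+1$ segments brings the
magnetization within $1/N$ of zero.

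The surface-order bound also justifies, to all orders, the infinitesimal
stability argued for in \cite{NS}.

\begin{corollary}
In the setting of Theorem \ref{line}, consider the masses that $P_m$ and
$P_q$ give to $\{||x|-M(K)|>\eps\}$ at parameters $(K',K_p')$. Each of
their derivatives at $(K,K)$ tends to zero as $L\to\infty$. For some
$c>0$ and large $L$, both masses are at most $e^{-cL^{d-1}}$ whenever
$|K'-K|+|K'_p-K|\le cL^{-1/2}$.
\end{corollary}

\begin{proof}
A derivative of order $k$ multiplies the weight of $(\tau,S,S')$ by
$O(L^{dk})$, which gives the first claim. For the second, put $a=K'-K$,
$b=K_p'-K$ and $X(S)=\sum(\tau_{ij}S_iS_j-\tanh K)$. The density of the
new law with respect to the law on the line is at most
\[
 e^{bX(\mathbf 1)}e^{aX(S)}e^{aX(S')}\langle e^{-aX}\rangle^2 .
\]
By (\ref{gauge}), each $X$ is a centred sum of independent bounded
terms. By the inequalities of H\"older, Jensen and Hoeffding, the density
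has $L^2$ norm at most $e^{C(a^2+b^2)L^d}$. Apply Cauchy--Schwarz and
(\ref{main}).
\end{proof}

\subsection*{Proof on the Nishimori line}

The aim is to show that $\Delta^W(y,y')$ is small even when $|y-y'|$ is
comparable to the side of $W$. Lemmas \ref{inf} and \ref{local} give
local order with no control on the size of $W$. Lemmas
\ref{info}--\ref{wall} bound the number of places where the local sign
can change. Lemma \ref{boot} applies that bound twice to reach the aim.
We write $H$, $I$ and $\KL$ for entropy, mutual information and relative
entropy, with natural logarithms.

\paragraph{Local order.}
The first lemma uses a boundary-entropy argument of the kind found in
\cite{EM}.

\begin{lemma}\label{inf}
If $K$ is regular, then
$\lim_{|z|\to\infty}\lim_{W\uparrow\Z^d}\Delta^W(0,z)=0$.
\end{lemma}

\begin{proof}
Fix $K_0<K$ and a path $e_1,\dots,e_n$ from $0$ to $z$. On $\Lambda_L$,
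take versions $\tilde Y,Y^1,\dots,Y^n$ of $Y$ that are independent given
$\theta$. Give the first the parameter $K_0$ and the others
$(K-K_0)/n$. On each bond their joint likelihood ratio lies in
$[e^{-2K},e^{2K}]$. They can therefore be generated from $Y$ without
knowing $\theta$. Explicitly, if $p_\pm$ are their laws given
$\theta_i\theta_j=\pm1$, use the law
$(e^Kp_\pm-e^{-K}p_\mp)/(2\sinh K)$ when $Y_{ij}=\pm1$.

The signs $V_x=\prod_jY^j_{x+e_j}$, $x\in\Lambda_{L/2}$, are independent
given $\theta$. Their means are $b\,\theta_x\theta_{x+z}$, with $b>0$
independent of $L$. Let $\theta_\partial$ be the boundary spins of
$\Lambda_L$. In any ordering of the sites, the chain rule gives
\[
 \sum_xI(V_x;\theta_\partial\,|\,\tilde Y,V_{<x})
 \le H(\theta_\partial)=O(L^{d-1}).
\]
Some term is $O(1/L)$. For that $x$, Pinsker's inequality shows that
\[
 \E[\theta_x\theta_{x+z}|\tilde Y,V_{<x},\theta_\partial]
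 \quad\text{and}\quad \E[\theta_x\theta_{x+z}|\tilde Y,V_{<x}]
\]
differ by $o(1)$ in $L^2$ as $L\to\infty$. The squared norm of the first
is at least $\|\E[\theta_0\theta_z|\tilde\F]\|_2^2$. That of the second
is at most $\sup_W\E C^W_{0z}$. Hence
$\liminf_z\sup_W\E C^W_{0z}\ge M(K_0)^2$. Let $K_0\uparrow K$ and use
(\ref{defect}).
\end{proof}

Fix $0<K_0\le K$, put $\tilde M=M(K_0)$, and let $\tilde\tau$ be obtained
by heating $\tau$. Fix radii $r$ and $w$, and write $\overline f(x)$ for
the mean of $f$ over the block $\Lambda_r(x)$. Consider sites $x$ with
$\Lambda_{w+1}(x)\subset\Lambda_L$. To each we attach the window
$W=\Lambda_w(x)$ and a set $\mathcal N_x\ni x$ of at most $3^d$ sites of
$\Lambda_{w-2r}(x)$. Let $A_x$ be the union of the blocks centred in
$\mathcal N_x$. Call $x$ \emph{good} if, for some sign $s$,
\begin{equation}\label{good}
 |\overline S(u)-sM|\le\eps\quad(u\in\mathcal N_x),\qquad
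 \big|\overline{S\tilde m^W}(x)-s\tilde M\big|\le\eps ,
\end{equation}
and \emph{bad} otherwise. A set is $3w$-\emph{separated} if its points
are at mutual distance at least $3w$.

\begin{lemma}\label{local}
For $\eps,\eta>0$ there are $\gamma>0$ and $r_0$ with the following
property. Suppose that $r\ge r_0$, that $X$ is $3w$-separated, and that
\begin{equation}\label{crit}
 \av_{y,y'\in A_x}\Delta^{\Lambda_w(x)}(y,y')\le\gamma\qquad(x\in X).
\end{equation}
Then $\Prob(\text{all sites of $X$ are bad})\le\eta^{|X|}$, for free or
periodic boundaries.
\end{lemma}

\begin{proof}
Let $\beta>0$ be small, and let $\Cov^+_W$ be the thermal covariance in
$W$ with plus boundaries. Consider the quantities
\begin{gather*}
 \av_{y,y'\in A_x}(C^W_{yy'}-m^W_ym^W_{y'})^2,\qquad
 \av_{y,y'\in A_x}|\Cov^+_W(S_y,S_{y'})|,\\
 \max_{u\in\mathcal N_x}\big|\overline{m^W}(u)-M\big|,\qquad
 \big|\overline{m^W\tilde m^W}(x)-\tilde M\big| .
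\end{gather*}
Their means tend to zero uniformly as $\gamma\to0$ and $r\to\infty$, by
(\ref{crit}), (\ref{cluster}) and the ergodic theorem. We define three
kinds of failure at $x$.

The first is that one of the four quantities exceeds $\beta$ for
$(\tau,\tilde\tau)$. The second is that one of the first two exceeds
$\beta$ for $\tau'$. By (\ref{gauge}), the failures of each of these
kinds are independent over $X$. Their probabilities are as small as we
wish.

Now condition on $\tau$, $\tilde\tau$ and the spins outside the windows.
The windows become independent. By a gauge transformation, the
conditional mean of $S_y$ is $f'_y=S_ym^W_y(\tau')$, and the conditional
covariances equal $\Cov^+_W$ for $\tau'$ up to signs. In particular, the
second quantity for $\tau'$ is determined by the conditioning. The third
failure is that this quantity is at most $\beta$, but a block mean in
(\ref{good}) differs from its conditional mean by more than $\eps/2$. By
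Chebyshev's inequality, its conditional probability is at most
$C\beta/\eps^2$.

Suppose that there is no failure at $x$, and put $f=m^W(\tau)$. Since
$C^W_{yy'}(\tau')=S_yS_{y'}C^W_{yy'}(\tau)$, we have, with means over
$A_x$,
\[
 \av(f-f')^2\,\av(f+f')^2
 \le2\av_{y,y'}(f_yf_{y'}-f'_yf'_{y'})^2\le8\beta .
\]
So $\av(f'-sf)^2\le\sqrt{8\beta}$ for some sign $s$, and $x$ is good if
$\beta$ is small.

For any $\eta'>0$ we can thus arrange that $k$ given failures of one kind
have probability at most $\eta'^k$. If all of $X$ is bad, one kind occurs
on at least a third of $X$. This has probability at most
$(3\eta'^{1/3})^{|X|}$.
\end{proof}

For regular $K$, Lemma \ref{inf} gives (\ref{crit}) as soon as $r$ is
large and $w$ is large in terms of $r$ and the diameters of the sets
$\mathcal N_x$. The threshold for $r$ does not depend on those sets.

\paragraph{Entropy of the block signs.}
We need two known facts about heating. The first is a strong
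data-processing inequality. The second is an entropic form of reverse
hypercontractivity \cite{BN}. We include their proofs.

\begin{lemma}\label{info}
Let $0<K'<K''$ and $\rho=\tanh K'/\tanh K''$. Let a finite bond
configuration $\tau$ have a law $Q$ with $\KL(Q\|\nu_{K''})\le\kappa$.
\begin{enumerate}
\item[(a)] After heating to $K'$, its relative entropy with respect to
$\nu_{K'}$ is at most $\rho\kappa$.
\item[(b)] There is a random $\tilde\tau$ with law exactly $\nu_{K'}$
whose conditional law given $\tau$ has mean relative entropy at most
$C\kappa$ with respect to ordinary heating. Here $C=C(K',K'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the bonds. Let $a_e$ be the law of $\tau_e$ given the earlier
bonds, and let $p'',p'$ be the one-bond marginals of
$\nu_{K''},\nu_{K'}$. Then $\sum_e\E\KL(a_e\|p'')\le\kappa$.

(a) Heating keeps each bond with probability $\rho$ and otherwise
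replaces it by a fair sign. Given the kept set, the chain rule and
convexity bound the relative entropy by the sum of $\E\KL(a_e\|p'')$
over that set. Average over the set.

(b) Let $T(j|i)>0$ be the heating kernel. For $a$ near $p''$ put
$T_a(j|i)=T(j|i)+p'(j)-(aT)(j)$. For other $a$ put $T_a(j|i)=p'(j)$. In
both cases $aT_a=p'$ and
\[
 \KL\big(T_a(\cdot|i)\,\|\,T(\cdot|i)\big)\le C|a-p''|^2\le C'\KL(a\|p'').
\]
Given $\tau$, draw the $\tilde\tau_e$ independently from
$T_{a_e}(\cdot|\tau_e)$. Given the earlier bonds of both $\tau$ and
$\tilde\tau$, the law of $\tilde\tau_e$ is $p'$. So $\tilde\tau$ has law
$\nu_{K'}$. Summing over $e$ gives the bound.
\end{proof}

For $a>0$, call a point of the line \emph{$a$-decodable} if the following
holds for every $\gamma>0$ and all large $L$. There are a set
$T\subset\Lambda_L$ with $|T|\le L^a$, and functions $v_y$ of $\theta_T$
and of the bonds $Y$ in $\Lambda_L$, such that
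\[
 \E(v_y-\theta_ym_y)^2\le\gamma\qquad(y\in\Lambda_{L/2}).
\]
Every point is $a$-decodable for $a>d-1$: take $T$ to be the boundary and
use (\ref{cluster}).

In Lemmas \ref{ent} and \ref{wall}, $K$ is regular, $K_0\in(K_c,K)$ is
$a$-decodable, and the model at $K$ lives on $\Lambda_L$ with free
boundaries. Let $s_x$ be the sign of $\overline S(x)$.

\begin{lemma}\label{ent}
There is $C_1$, depending only on $K_0$ and $K$, with the following
property. For every $\eta>0$ and all large $r$ there is $w$ such that,
for large $L$,
\[
 H_Q(s_X)\le C_1(\kappa+L^a)+\eta|X| .
\]
Here $X\subset\Lambda_{L/3}$ is any $3w$-separated set, and
$Q=\Prob(\,\cdot\,|\mathcal A)$ for any event $\mathcal A$ determined by
$S$ with $\Prob(\mathcal A)\ge e^{-\kappa}$.
\end{lemma}

\begin{proof}
All entropies are taken under $Q$. We have $\KL(Q\|\Prob)\le\kappa$, and
each of $\theta,\theta'$ is still uniform and independent of $(\tau,S)$.
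Fix $K^\circ\in(K_0,K)$. Heat $Y,\tau,\tau'$ to $K^\circ$ with the same
signs, obtaining $Y^\circ,\tau^\circ,\tau'^\circ$.

First use the replica $\theta'$. Apply Lemma \ref{info}(a) to the law of
$\tau'$ given $s_X$. By (\ref{gauge}),
\[
 I(s_X;\theta',Y^\circ)=I(s_X;\tau'^\circ)
 \le\rho\big(I(s_X;\tau')+\kappa\big)\le\rho\big(H(s_X)+\kappa\big),
\]
with $\rho<1$. Therefore
\begin{equation}\label{sdpi}
 (1-\rho)H(s_X)\le\kappa+H(s_X|\theta',Y^\circ).
\end{equation}

Next use the replica $\theta$. Apply Lemma \ref{info}(b) to $\tau^\circ$
to obtain $\tilde\tau$ with law $\nu_{K_0}$, and put
$\tilde Y_{ij}=\tilde\tau_{ij}\theta_i\theta_j$. This has three
consequences.
\begin{enumerate}
\item[(i)] The pair $(\theta,\tilde Y)$ has exactly its unconditioned law
at $K_0$.
\item[(ii)] The law of $(\tau,S,\tilde\tau)$ has relative entropy at most
$(1+C)\kappa$ with respect to the law in Lemma \ref{local}.
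\item[(iii)] $I(\tilde Y;\theta,\theta',Y|Y^\circ)\le C\kappa$. This is
because ordinary heating would produce $\tilde Y$ from $Y^\circ$ alone.
\end{enumerate}
Let $T$ and $v$ be given by decodability at $K_0$, with $v$ evaluated at
$(\theta_T,\tilde Y)$. By (iii),
\begin{equation}\label{help}
 H(s_X|\theta',Y^\circ)\le C\kappa+L^a+H(s_X|\theta',\tilde Y,\theta_T).
\end{equation}

Guess $s_x$ by the sign of $\overline{\theta'v}(x)$. Let $E_x$ be the
event that $x$ is bad, with $\mathcal N_x=\{x\}$ and $\eps=\tilde M/3$.
Let $F_x$ be the event that the mean of $|v-\theta\tilde m^W|$ on the
block at $x$ exceeds $\tilde M/3$. Since $\theta\theta'=S$, the guess is
correct outside $E_x\cup F_x$. So the last term in (\ref{help}) is at
most $H(V)+H(V')$, where
\[
 V=(s_x\mathbf 1_{E_x})_{x\in X},\qquad
 V'=(s_x\mathbf 1_{F_x})_{x\in X}.
\]
For any two laws $p,p'$ on a finite set,
\begin{equation}\label{renyi}
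 H(p')\le\KL(p'\|p)+2\log\sum_u\sqrt{p(u)} .
\end{equation}
This says that $p'$ has nonnegative relative entropy with respect to the
normalized $\sqrt p$.

Fix $\eta'>0$, and take $r$, then $w$, then $L$ large. Under the law of
Lemma \ref{local}, a value of $V$ with $k$ nonzero entries has
probability at most $\eta'^k$. The sum in (\ref{renyi}) is then at most
$(1+2\sqrt{\eta'})^{|X|}$. By (ii),
\[
 H(V)\le(1+C)\kappa+4\sqrt{\eta'}\,|X| .
\]
By (i), decodability and (\ref{cluster}), we have $Q(F_x)\le\eta'$.
Applying (\ref{renyi}) with $p=p'$ to each coordinate gives
$H(V')\le4\sqrt{\eta'}\,|X|$. Insert these bounds in (\ref{help}) and
(\ref{sdpi}), with $8\sqrt{\eta'}\le(1-\rho)\eta$.
\end{proof}

\paragraph{Locating a domain wall.}
The next step was suggested by the search for midpoints along disjoint
paths in the percolation argument of \cite{DERST}. It also uses the
pinning argument of \cite{Mon,RT}. A \emph{chain} is a $3w$-separated
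sequence of sites of $\Lambda_{L/3}$ whose steps have length at most
$6w$. It is \emph{broken} if $s$ has opposite signs at its two ends.

\begin{lemma}\label{wall}
Let $\alpha>0$ and $0<g\le\frac12$. For all large $r$ there are $w$,
$w'\ge w$ and $C$ such that the following holds for large $L$. Suppose
that $n$ chains of at most $L$ steps lie at mutual distance at least
$3w'$, and that each is broken with probability at least $2g$. Then
$n\le CL^{a+\alpha}$.
\end{lemma}

\begin{proof}
Put $C_2=2C_1+2$ and $C_3=4C_2+2$. Choose an integer $b$ with
$b^\alpha\ge2C_3/g$, and then $\eta$ with $4C_2\eta(b+1)\le g/4$. Take
$r$ and $w$ from Lemma \ref{ent}. This order of choices is possible
because $C_1$ does not depend on $\eta$.

Say that a family of chains has \emph{cost} at most $\kappa$ if, with
probability at least $e^{-\kappa}$, at least a fraction $g$ of its chains
are broken. For the given family this event has probability at least $g$.
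So its cost is at most $L^a$.

Consider any family of $n$ chains of at most $b^j$ steps, $j\ge1$, with
cost at most $\kappa$, where $\kappa\ge L^a$. We claim that at least
$gn/2$ of them have subchains of at most $b^{j-1}$ steps that form a
family of cost at most $C_3\kappa$.

Let $\mathcal A$ be the event defining the cost, and let $Q$ be $\Prob$
conditioned on it. Cut each chain into $b$ pieces, possibly trivial, of
at most $b^{j-1}$ steps. List the $(b+1)n$ division points, including the
ends. Put $k=\lceil\kappa/\eta\rceil$. By Lemma \ref{ent}, every set $X$
of at most $k$ listed points has $H_Q(s_X)\le C_2\kappa$. Draw $k$
entries of the list independently and uniformly, and apply the chain
rule. This yields a set $X$ of fewer than $k$ points with
\[
 \av_{x\text{ listed}}H_Q(s_x|s_X)\le C_2\kappa/k\le C_2\eta .
\]
The best guess of $s_x$ from $s_X$ is wrong with probability at most
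$H_Q(s_x|s_X)$. By Markov's inequality, the following both hold with
$Q$-probability at least $\frac12$: at most $gn/4$ guesses are wrong, and
the observed value of $s_X$ has $Q$-probability at least
$e^{-4C_2\kappa}$.

There are at most $e^{4C_2\kappa}$ such values. Hence there is a
\emph{fixed} pattern $s^*$ for which
\[
 \mathcal A'=\mathcal A\cap
 \{s\ne s^*\text{ on at most $gn/4$ entries of the list}\}
\]
has $\Prob(\mathcal A')\ge\frac12e^{-(4C_2+1)\kappa}\ge e^{-C_3\kappa}$.
Since $\mathcal A'$ is nonempty, $s^*$ has opposite signs at the ends of
at least $3gn/4$ chains. In each of them choose a piece across which
$s^*$ changes sign. On $\mathcal A'$, at least two thirds of the chosen
pieces are broken. This proves the claim.

Apply the claim $j=\lceil\log_bL\rceil$ times. We obtain
$n'\ge(g/2)^jn$ single steps, with cost at most $C_3^jL^a$. Now apply
Lemma \ref{local} with $\eps=M/2$ and windows of a large radius $w'$,
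taking for $\mathcal N_x$ the two ends of a step. A broken step has a bad
starting point. So for any prescribed $\eta'>0$ and $r$ large, the
probability that at least $gn'$ steps are broken is at most
$2^{n'}\eta'^{gn'}$. Choose $\eta'$ to make this at most $e^{-n'}$. Then
$n'\le C_3^jL^a$, and
\[
 n\le(2C_3/g)^jL^a\le(bL)^\alpha L^a. \qedhere
\]
\end{proof}

\begin{lemma}\label{boot}
At every regular $K>K_c$, the following holds with $h=1$:
\begin{equation}\label{coh}
 \av_{|z|\le L^h/20}\Delta^{\Lambda_L}(0,z)\to0\qquad(L\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
We prove two implications, for regular $K>K_c$ and $0<h\le1$.

\emph{(a) If some $K_0\in(K_c,K)$ is $a$-decodable and $h<d-a$, then
(\ref{coh}) holds.}
Use Lemma \ref{wall} with $\alpha<d-a-h$. Let $3w\le|z|\le L^h/6$ and
$k=\lfloor|z|/(3w)\rfloor$. The points $\lfloor iz/k\rfloor$,
$0\le i\le k$, rounded coordinatewise, form a chain from $0$ to $z$.
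Consider its translates by $\Lambda_{L/6}$. Since the chain follows a
straight segment, each translate comes within $3w'$ of only $O(L^h)$
others. We can thus choose $cL^{d-h}$ translates at mutual distance at
least $3w'$. For large $L$, Lemma \ref{wall} shows that one of them has
$\Prob(s_x\ne s_{x+z})<2g$.

Given $\eps>0$, take $g$ small and $r$ large. By Lemma \ref{local},
$|\overline S|$ is close to $M$ with high probability at both ends. So
$\E[\overline S(x)\overline S(x+z)]\ge M^2-\eps$. Translation and
monotonicity in the volume give
\[
 \av_{y,y'\in\Lambda_r}\E C^{\Lambda_{2L}}_{0,\,z+y'-y}\ge M^2-\eps .
\]
Replace $L$ by $\lfloor L/2\rfloor$ and average over
$3w\le|z|\le L^h/20$. Since $r$ and $w$ are fixed, (\ref{defect}) bounds
the upper limit in (\ref{coh}) by $\eps$.

\emph{(b) If (\ref{coh}) holds, then $K$ is $a$-decodable for every
$a>d(1-h)$.}
Put each site of $\Lambda_L$ in $T$ independently with probability
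$L^{-dh}(\log L)^2$. For $y\in\Lambda_{L/2}$, let $W=\Lambda_{L/2}(y)$,
and let $T_y$ be the part of $T$ within $\lfloor L/2\rfloor^h/20$ of $y$.
By Chernoff's bound and a union bound, we can fix $T$ with $|T|\le L^a$
such that, uniformly in $y$,
\[
 |T_y|\to\infty,\qquad\av_{u\in T_y}\Delta^W(y,u)\to0 .
\]
Define
\[
 v_y=M^{-1}\av_{u\in T_y}\theta_u\,\E[\theta_y\theta_u|Y\text{ in }W]
 =M^{-1}\theta_y\av_{u\in T_y}C^W_{yu}.
\]
By mixing, $\av_{u\in T_y}m_u\to M$ in $L^2$. Hence
$v_y-\theta_ym_y\to0$ in $L^2$, uniformly in $y$.

Finally take $K_c<K_0<K_1<K$ with $K_1$ regular. The point $K_0$ is
$(d-0.99)$-decodable. By (a), (\ref{coh}) holds at $K_1$ with $h=0.9$. By
(b), $K_1$ is $(d/5)$-decodable. Since $d-d/5>1$, (a) gives (\ref{coh})
at $K$ with $h=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
We may assume $\eps<M$, and it suffices to prove (\ref{main}) with
$4\eps$. Tile space with blocks of radius $r$, and take $w=150r$. Let
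$\mathcal N_x$ consist of the centres of the $3^d$ blocks at and around
$x$. Lemma \ref{boot} at scale $140r$, with (\ref{defect}) and
monotonicity in the volume, gives (\ref{crit}) for large $r$. Since $w/r$
is fixed, any set of block centres has a $3w$-separated subset of a fixed
relative size. So, for any $\eta>0$, we can fix $r$ such that
\begin{equation}\label{peierls}
 \Prob(\text{$k$ given blocks are bad})\le\eta^k\qquad(k\ge1).
\end{equation}
Adjacent good blocks have the same sign. The blocks whose windows fit in
$\Lambda_L$ form a cube of side $n\asymp L$, which covers all but
$O(L^{d-1})$ sites.

The rest is standard coarse graining \cite{DP}. Let $k_1,k_2,\dots$ be
the sizes of the clusters of bad blocks, with diagonal adjacency. We use
two geometric facts about a cube \cite{DP,Tim}. A set of $k\le n^d/2$
blocks has at least $ck^{(d-1)/d}$ outside neighbours. A minimal set
separating two blocks is connected under diagonal adjacency.

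By the first fact, cluster $j$ and the components of its complement of
size at most $n^d/2$ together contain at most $Ck_j^{d/(d-1)}$ blocks.
Remove these blocks for every $j$. No single cluster separates two of the
remaining blocks. By the second fact, they are all joined by good paths
and have one sign. So for large $L$, a deviation larger than $4\eps$
forces $C\sum_jk_j^{d/(d-1)}\ge\eps n^d$. It follows that
\[
 \sum_j\phi(k_j)\ge c\eps n^{d-1},\qquad
 \phi(k)=\min\big(k,\;k^{d/(d-1)}/n\big).
\]
Expand $\prod_j(1+(e^{\phi(k_j)}-1))$ and use (\ref{peierls}). There are
at most $n^dC^k$ connected sets of size $k$, and
$e^{\phi(k)}-1\le k^2e^k/n$. Thus, for small $\eta$,
\[
 \E e^{\sum_j\phi(k_j)}
 \le\exp\Big(n^{d-1}\sum_{k\ge1}k^2(Ce\eta)^k\Big)
 \le e^{C'\eta n^{d-1}} .
\]
The constants depend only on $d$. Taking $C'\eta\le c\eps/2$ and applying
Markov's inequality proves (\ref{main}).

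Suppose instead that $M(K)=0$. Let $\Lambda_{k+1}(y)\subset\Lambda_L$ and
$|y-y'|>k$. Conditioning on the spins outside $\Lambda_k(y)$ gives
$|\E S_yS_{y'}|\le\E|m_y^{\Lambda_k(y)}(\tau')|\le\delta_k$. So the
second moment of $P_m$ tends to zero.
\end{proof}

\subsection*{Proof for the open region in two dimensions}

Identify each bond with its dual bond. For a set $\omega$ of dual bonds,
let $\partial\omega$ be its set of vertices of odd degree. For a
connected subgraph $G$ of the dual torus and a vertex set $A$ of even
size, put
\[
 Z_G(A)=\sum_{\omega\subset G:\ \partial\omega=A}
 \exp\Big(-2K\sum_{e\in\omega}\tau_e\Big),\qquad
 \mu_G(A)=Z_G(A)/Z_G(\emptyset).
\]
The $\mu_G$ are the disorder correlations of \cite{KC}. We omit $G$ when
it is the whole torus.

Toggling $k$ bonds changes a weight by a factor of at most $e^{2Kk}$.
Toggling \emph{both} $\omega_1$ and $\omega_2$ on a subset of
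$\omega_1\sd\omega_2$ preserves $\omega_1\sd\omega_2$ and the product of
the two weights. If the subset is chosen by a rule that depends only on
$\omega_1\sd\omega_2$, this map is injective. We call it
\emph{switching}; the device is used in \cite{JS}.

Let $B$ be the dual square of radius $\ell$ centred at $x$. Its boundary
cycle has $8\ell$ vertices.

\begin{lemma}\label{tension}
For $K=K_p>K_c$ there is $c>0$ such that, for large $\ell$ and every
boundary vertex $z$ of $B$,
\[
 \E\,\frac{\mu_B(x,z)}{1+\mu_B(x,z)}\le e^{-c\ell}.
\]
\end{lemma}

\begin{proof}
Put spins on the faces of $B$, including the outer face. Add a thermal
variable $\chi=\pm1$ that multiplies the bonds on a fixed dual path from
$x$ to $z$. The left side is $\Prob(\chi=-1)$. The gauge construction
applies to $(S,\chi)$. It gives (\ref{gauge}), with the factor $\chi$
included in $\tau'$ along the path. It also expresses $\E\chi$ as the
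squared norm of a conditional expectation given $Y$. Heating can only
decrease this norm, so we may assume that $K$ is regular.

Use the blocks from the proof of Theorem \ref{line}. Omit those whose
windows come too near $x$ or the boundary, leaving an annulus. In each
remaining window, $\chi$ can be absorbed by a gauge transformation of the
spins. This transformation is unique up to a global sign, which does not
affect goodness. The proof of Lemma \ref{local} applies unchanged if we
also condition on $\chi$ for the third kind of failure. Hence
(\ref{peierls}) holds.

If $\chi=-1$, the transformed spins change sign when continued once
around $x$. Their block sign is constant along a path of good blocks, so
no good circuit surrounds $x$. A diagonally connected path of bad blocks
must then cross the annulus. By (\ref{peierls}), this has probability at
most $e^{-c\ell}$.
\end{proof}

From now on $K$ and $K_p$ may differ. Fix $K_*>K_c$. The next lemma
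combines an inequality of Simon type \cite{Simon} with the
fractional-moment method of localization theory \cite{ASFH}. Let
$\lambda(A)$ be the least number of bonds in a set $\omega$ with
$\partial\omega=A$.

\begin{lemma}\label{frac}
There are $t\in(0,1)$ and $c,C>0$ such that
\[
 \E\,\mu(A)^t\le C^{|A|}e^{-c\lambda(A)}
\]
for all $A$, all large $L$, and all $(K,K_p)$ in an open square centred
at $(K_*,K_*)$.
\end{lemma}

\begin{proof}
Suppose that $x$ is the only point of $A$ in its square $B$. Let
$\partial\omega_1=A$, and let $\omega_2\subset B$ have
$\partial\omega_2=\emptyset$. Then $\omega_1\sd\omega_2$ contains a path
in $B$ from $x$ to a boundary vertex $z$. Switching on this path gives
\begin{equation}\label{simon}
 \mu(A)\le\sum_z\mu_B(x,z)\,\mu(A_z),\qquad A_z=A\sd\{x,z\}.
\end{equation}

By Lemma \ref{tension} and Markov's inequality, there is $c_1>0$ such
that, at $(K_*,K_*)$ and for large $\ell$,
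\[
 \Prob\big(\max_z\mu_B(x,z)>e^{-2c_1\ell}\big)\le e^{-2c_1\ell}.
\]
Let $F$ be the event that $\max_z\mu_B(x,z)>e^{-c_1\ell}$. For fixed
$\ell$, continuity gives $\Prob(F)\le e^{-c_1\ell}$ near $(K_*,K_*)$.

Always $\mu_B(x,z)\le e^{4K\ell}$. An even set $T$ of boundary vertices
can be paired along the boundary cycle, so
$|\log\mu_B(T)|\le16K\ell$. Sum first over the bonds of $B$ in $Z(A_z)$
and $Z(\emptyset)$. This shows that $\mu(A_z)$ is within a factor
$e^{32K\ell}$ of a function of the bonds outside $B$, which are
independent of $F$. Therefore
\[
 \E[\mathbf 1_F\,\mu(A_z)^t]\le e^{64Kt\ell}\,\Prob(F)\,\E\mu(A_z)^t .
\]
Put $g(A)=\E\mu(A)^t$. Then (\ref{simon}) yields
\[
 g(A)\le8\ell\big(e^{-c_1t\ell}+e^{(68Kt-c_1)\ell}\big)\max_zg(A_z)
 \le\tfrac14\max_zg(A_z).
\]
For the last step we choose $t$ small, then $\ell$ large, and then the
neighbourhood.

If instead $B$ contains another point $x'$ of $A$, then
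$g(A)\le e^{4K\ell}g(A\setminus\{x,x'\})$. In both cases $\lambda$
changes by at most $2\ell$. Choose $c$ with $e^{2c\ell}=2$, and $C$
large. At every nonempty $A$, the function $g(A)C^{-|A|}e^{c\lambda(A)}$
is then at most half its maximum. The maximum is therefore its value at
$\emptyset$, which is $1$.
\end{proof}

Given $\tau$, let $\omega$ be drawn with the weights in $Z(\emptyset)$.

\begin{lemma}\label{short}
In a smaller neighbourhood of $(K_*,K_*)$, the probability that $\omega$
joins a given vertex to distance $k$ is at most $Ce^{-ck}$, uniformly in
the parameters and in large $L$.
\end{lemma}

\begin{proof}
Draw $\omega'$ independently with the same bonds, but with $K_p$ in place
of $K$. By the gauge argument, $\tau$ reversed on $\omega'$ again has law
$\nu_{K_p}$. Given $\tau$ and $\omega'$, the set $\omega\sd\omega'$ is a
sample at $K$ for these reversed bonds. So $\omega\sd\omega'$ has the
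same averaged law as $\omega$. This is the two-temperature identity of
\cite{NS}, written for domain walls.

Suppose that a path in $\omega\sd\omega'$ joins $u_1$ to distance $3Rn$.
For $i=2,\dots,n$, let $u_i$ be its first vertex at distance $3R$ from
the set $\{u_1,\dots,u_{i-1}\}$. For $i=1,\dots,n$, let $u_i'$ be the
first vertex after $u_i$ at distance $R$ from $u_i$. The $u_i$ form a
connected set in a graph of degree at most $24R$. There are thus at most
$(CR^2)^n$ possible sets of pairs. The points of
$A=\{u_i,u_i':i\le n\}$ are at mutual distance at least $R$, so
$\lambda(A)\ge Rn$.

Fix such a set of pairs. Consider the event that $\omega\sd\omega'$ joins
each $u_i$ to $u_i'$ inside the square of radius $R$ about $u_i$. These
squares are disjoint. Switching on one such path in each square bounds
the probability of the event, given $\tau$, by
\[
 e^{C|K-K_p|R^2n}\,\mu(A)\mu'(A).
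\]
Here $\mu'$ is computed at $K_p$, and the exponential accounts for the
different temperatures. A probability is at most its own power $t/2$.
Cauchy--Schwarz and Lemma \ref{frac}, at $(K,K_p)$ and $(K_p,K_p)$, thus
bound the total averaged probability by
\[
 \big(CR^2e^{C|K-K_p|R^2-cR}\big)^n .
\]
This is at most $2^{-n}$ if we take $R$ large and then $|K-K_p|$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region}]
We work in the neighbourhood of Lemma \ref{short}. With probability
tending to one, all components of $\omega$ have diameter at most
$(\log L)^2$. Each then bounds a set of sites of comparable diameter. Put
$S_y=-1$ if $y$ lies in an odd number of these sets, and $S_y=1$
otherwise. The domain walls of $S$ are exactly $\omega$.

The periodic Gibbs measure, up to a global sign, is the law of $\omega$
conditioned to be a set of domain walls. This conditioning therefore
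changes the averaged laws by $o(1)$, and we may work with $S$.

Define $S_y^k$ in the same way, using only the components contained in
the square of radius $k$ about $y$. It depends only on $\omega$ in the
square of radius $k+2$, which we call the inner square. By Lemma
\ref{short},
\begin{equation}\label{trunc}
 \Prob(S_y\ne S^k_y)\le Ce^{-ck}+o(1).
\end{equation}

Let $\tau^*$ agree with $\tau$ on the outer square, of radius $3k$ about
$y$, and be independent of $\tau$ elsewhere. It may live on a torus of
any size $L^*\ge4k$. Draw $\omega^*$ at $K$ with the bonds $\tau^*$.
Switching inside the outer square preserves the product of weights. So
$\omega\sd\omega^*$ joins $u$ to $u'$ inside that square with probability
at most
\[
 \E\min\big(1,\mu(u,u')\mu^*(u,u')\big)\le Ce^{-c|u-u'|},
\]
by Lemma \ref{frac} and Cauchy--Schwarz. Hence, except with probability
$Ce^{-ck}$, no component of $\omega\sd\omega^*$ joins the inner square to
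the boundary of the outer one.

On that event, switch on all components that meet the inner square. This
is a measure-preserving involution. It exchanges $\omega$ and $\omega^*$
in the inner square and changes nothing outside the outer one. Thus
$S^k_y(\omega)$ may be replaced by $S^k_y(\omega^*)$, jointly with $\tau$
and with $\omega$ outside the outer square, at a cost of $Ce^{-ck}$ in
total variation.

Making this replacement at two sites with disjoint outer squares produces
independent variables. So $\Cov(S^k_y,S^k_{y'})=O(e^{-ck})$ for such
sites. Also, $\E S^k_y$ is within $Ce^{-ck}$ of its value $a_k(K,K_p)$ on
the torus with $L^*=4k$. With (\ref{trunc}), this gives
\[
 \limsup_{L\to\infty}\E\Big(N^{-1}\sum_yS_y-a_k\Big)^2\le Ce^{-ck}.
\]
The continuous functions $a_k$ therefore converge uniformly. The absolute
magnetization converges in probability to the continuous function
$m=|\lim_ka_k|$. The same argument for $S_yS'_y$, with both replicas
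replaced, gives a continuous limit $q$ for the absolute overlap.
Spin-flip symmetry now gives the stated limits of $P_m$ and $P_q$.

By Theorem \ref{line}, $m=q=M$ at the regular points of the line in this
neighbourhood. These points are dense, $m$ is continuous and $M$ is
monotone. So $M$ is continuous at $K_*$, and $m=q=M(K_*)>0$ there. Shrink
the neighbourhood so that $m,q>0$ on it, and let $U$ be the union of
these neighbourhoods over $K_*>K_c$.
\end{proof}

\section*{Conclusion}

The two-peak form of the magnetization distribution, assumed in
\cite{NS}, holds on the Nishimori line of the hypercubic $\pm J$ model
for $d\ge2$ wherever the spontaneous magnetization is continuous. Replica
symmetry is therefore unbroken at those points, with an error of optimal
surface order in the ordered phase. On the square lattice with periodic
boundaries, replica symmetry and ferromagnetic order extend to an open
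region around the whole half-line $K>K_c$.

We have not treated possible jumps of $M$, which for $d=2$ can occur only
at $K_c$, or the slope of the phase boundaries at the multicritical
point. For $d\ge3$ we leave the line only by $O(L^{-1/2})$. An open
region there would need a substitute for the planar inequality
(\ref{simon}).

\begin{thebibliography}{99}
\bibitem{NS} H. Nishimori and D. Sherrington, Absence of replica symmetry
breaking in a region of the phase diagram of the Ising spin glass,
arXiv:cond-mat/0008139.
\bibitem{N24} H. Nishimori, Phys. Rev. E \textbf{110}, 064108 (2024).
\bibitem{Pis} A. Pisztora, Probab. Theory Relat. Fields \textbf{104}, 427
(1996).
\bibitem{Bod} T. Bodineau, Probab. Theory Relat. Fields \textbf{132}, 83
(2005).
\bibitem{GKPPS} T. S. Gunaratnam, D. Krachun, C. Panagiotis, R. Panis and
F. Severo, arXiv:2608.18045.
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and
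N. Srivastava, Math. Stat. Learn. \textbf{1}, 227 (2018).
\bibitem{Mon} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385
(2008).
\bibitem{BP} J. Barbier and D. Panchenko, Commun. Math. Phys.
\textbf{393}, 1199 (2022).
\bibitem{IS} C. Itoi and Y. Sakamoto, arXiv:2606.18752.
\bibitem{EA} A. El Alaoui, arXiv:2106.02111.
\bibitem{N81} H. Nishimori, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{Iba} Y. Iba, J. Phys. A \textbf{32}, 3875 (1999).
\bibitem{EM} A. El Alaoui and A. Montanari, Probab. Theory Relat. Fields
\textbf{181}, 815 (2021).
\bibitem{BN} S. Beigi and C. Nair, Equivalent characterization of reverse
Brascamp--Lieb-type inequalities using information measures, Proc. IEEE
ISIT (2016).
\bibitem{DERST} S. Diskin, P. Easo, R. R. Radhakrishnan, B. Sudakov and
V. Tassion, arXiv:2603.03257.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global
cardinality constraints using SDP hierarchies, Proc. SODA (2012).
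\bibitem{DP} J.-D. Deuschel and A. Pisztora, Probab. Theory Relat. Fields
\textbf{104}, 467 (1996).
\bibitem{Tim} \'A. Tim\'ar, Proc. Amer. Math. Soc. \textbf{141}, 475
(2013).
\bibitem{KC} L. P. Kadanoff and H. Ceva, Phys. Rev. B \textbf{3}, 3918
(1971).
\bibitem{JS} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{22}, 1087
(1993).
\bibitem{Simon} B. Simon, Commun. Math. Phys. \textbf{77}, 111 (1980).
\bibitem{ASFH} M. Aizenman, J. H. Schenker, R. M. Friedrich and
D. Hundertmark, Commun. Math. Phys. \textbf{224}, 219 (2001).
\end{thebibliography}

\end{document}
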